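# The Price of Unknown Constants for Preassigned Proximal Methods: A Sharp Exponent for Strongly Pseudomonotone Mixed Variational Inequalities and Bounds for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Methods with diminishing, non-summable stepsizes solve strongly pseudomonotone equilibrium problems without using the modulus $\gamma$ or the Lipschitz-type constant $L$. We ask how the number of proximal subproblems must grow with $L$ when all parameters of a method are fixed in advance. For the inertial Popov method of Yordsorn and Rehman, no admissible parameters give growth $O(L^r)$ with $r<1$. For strongly pseudomonotone Lipschitz mixed variational inequalities with $L/\gamma\le\kappa$, where $\kappa>1$ is fixed, we prove that the best exponent over all preassigned methods is exactly
$$\frac{\pi}{2\,(\pi-\arccos(1/\kappa))}\in\Big(\frac12,1\Big).$$
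The lower bound holds already for linear problems in the plane. It is attained, up to a factor $\log^2L$, by an inertial method with long memory. That method is tuned to $\kappa$, but it converges strongly whatever the true constants are. For general Lipschitz-type bifunctions we show that the best exponent is $1-\Theta(1/\kappa)$, and we leave its exact value open.

**MSC:** 47J25; 65K15; 90C33

**Keywords:** equilibrium problem; strongly pseudomonotone bifunction; Lipschitz-type condition; inertial method; lower complexity bound

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1] is:
$$\text{Find }\xi^*\in C\text{ such that }f(\xi^*,v)\ge0,\quad\forall v\in C.\tag{1.1}$$
The bifunction $f$ is called

(1) *strongly pseudomonotone* with modulus $\gamma>0$ if
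$$f(u,v)\ge0\ \Longrightarrow\ f(v,u)\le-\gamma\|u-v\|^2,\quad\forall u,v\in C;$$

(2) *of Lipschitz type* [2] with constant $L>0$ if
$$f(u,w)\le f(u,v)+f(v,w)+\tfrac L2\big(\|u-v\|^2+\|v-w\|^2\big),\quad\forall u,v,w\in C.$$

The usual condition with two constants $L_1,L_2$ implies (2) whenever $L\ge2\max\{L_1,L_2\}$. The main example of (2) is the *mixed variational inequality*
$$f(u,v)=\langle F(u),v-u\rangle+g(v)-g(u),\tag{1.2}$$
where $F:C\to\mathbb H$ is $L$-Lipschitz and $g:C\to\mathbb R$ is convex and lower semicontinuous.

Proximal methods for (1.1) are built from the subproblem
$$\operatorname{prox}_\lambda(v;w)=\arg\min_{y\in C}\Big\{\lambda f(v,y)+\tfrac12\|w-y\|^2\Big\}.$$
Lyashko and Semenov [3] adapted Popov's method [4] to this setting, with a stepsize that depends on $L$. Khanh and Vuong [5] and Hieu [6, 7] used diminishing stepsizes to dispense with the constants in strongly pseudomonotone problems. Yordsorn and Rehman [8] combined these ideas with inertia:
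$$\begin{cases}u_{n+1}=\operatorname{prox}_{\lambda_n}\big(v_n;\,u_n+\alpha_n(u_n-u_{n-1})\big),\\ v_{n+1}=\operatorname{prox}_{\lambda_{n+1}}(v_n;\,u_{n+1}).\end{cases}\tag{1.3}$$
Their Theorem 3.6 gives strong convergence when $\alpha_n$ is non-decreasing with $0\le\alpha_n\le\alpha<1/6$, and
$$\lambda_n\text{ is non-increasing},\qquad\lambda_n\to0,\qquad\sum\lambda_n=\infty.\tag{1.4}$$

The constants do not appear in (1.3), but they affect its running time. Multiplying $f$ by a large number changes neither the solution nor the condition number $L/\gamma$, yet the method must then wait until $\lambda_nL$ is small. We determine how far this cost can be reduced by *preassigned* methods, whose stepsizes and extrapolation coefficients are fixed in advance. Put
$$\rho(\theta)=\frac{\pi}{2(\pi-\theta)},\qquad\theta_\kappa=\arccos\frac1\kappa .$$
For problems with condition number at most $\kappa$, where $\kappa>1$, we prove the following.

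- Under (1.4), the cost of halving the error with (1.3) is never $O(L/\log^2L)$ (Proposition 3.2).
- Suppose $L$ is known only up to a factor $R\ge2$. For mixed variational inequalities and accuracy $\varepsilon\le1/R$, the best preassigned method needs $\Theta_\kappa\big(R^{\rho(\theta_\kappa)}\log(1/\varepsilon)\big)$ subproblems (Theorem 3.1 and Corollary 3.7).
- One preassigned method converges strongly on every problem covered by [8], and has the optimal exponent $\rho(\theta_\kappa)$ in $L$ on mixed variational inequalities with condition number at most $\kappa$. For general bifunctions the optimal exponent lies between $\rho(\theta_\kappa)$ and $\rho(\arctan6\kappa)<1$ (Theorem 3.8).

The restriction to preassigned parameters matters, since self-adaptive stepsizes give linear convergence without prior constants [9]. We count subproblems only, and not the cost of forming linear combinations.

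The closest negative results that we know concern particular schemes or minimization. Hieu [7, Remark 4.6] observed that his diminishing-step method need not converge linearly. Yang, Li, Fatkhullin and He [10] proved an exponential dependence on $L$ for gradient descent with steps proportional to $n^{-1/2}$. Arjevani and Shamir [11] proved lower bounds for preassigned ("oblivious") methods in convex minimization, and our model follows theirs.

For linear equations, optimal polynomial rates are governed by Green's functions [12, 13]. Our lower bound applies this classical Bernstein–Walsh argument to a lens. The main new fact is that the bound is attained for nonlinear, constrained and nonsmooth problems that need not be monotone.

The inertial weights that attain it come from a band-limited fractional derivative, a device from control theory [14] that goes back to Bode [15]. The analysis uses a frequency multiplier in the manner of V. M. Popov [16]; see [17] for such arguments in optimization. What makes these tools applicable is Lemma 3.4, which bounds the circulation of a strongly pseudomonotone bifunction.

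Section 2 fixes the model. Section 3 contains the lower bounds, the algorithm and its analysis. Section 4 gives examples.

## 2. Preliminaries

**Assumption 2.1.** *The bifunction $f$ satisfies:*

(P1) *$f(u,u)=0$ on $C$, and (1.1) has a solution $\xi^*$;*

(P2) *$f$ is strongly pseudomonotone with modulus $\gamma$;*

(P3) *$f$ is of Lipschitz type with constant $L$;*

(P4) *$f(u,\cdot)$ is convex and lower semicontinuous on $C$ for every $u\in C$.*

The solution is then unique. In all proofs we translate it to $\xi^*=0$, so that
$$f(x,0)\le-\gamma\|x\|^2,\quad\forall x\in C.\tag{2.1}$$

For $\kappa>1$, let $\mathcal E(\kappa,L)$ be the class of problems, in any real Hilbert space, that satisfy Assumption 2.1 with $\gamma=L/\kappa$. Every problem covered by [8] belongs to some such class. Let $\mathcal V(\kappa,L)\subset\mathcal E(\kappa,L)$ consist of the problems of the form (1.2) with $F$ being $L$-Lipschitz.

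**Definition 2.2.** A *preassigned method* starts at $x_0=\bar u\in C$ and computes
$$x_{k+1}=\operatorname{prox}_{\lambda_k}(y_k;w_k),$$
where $y_k\in C$ and $w_k$ are affine combinations of $x_0,\dots,x_k$. Its output $\hat x_n$ after $n$ subproblems is an affine combination of $x_0,\dots,x_n$. The stepsizes $\lambda_k>0$ and all the real coefficients are fixed independently of the problem and of $\bar u$.

This covers (1.3) started at $u_{-1}=u_0=v_0=\bar u$. It also allows any number of inertial terms, relaxation, anchoring, averaging and scheduled restarts.

Fix a method, a number $\kappa>1$ and $\mathcal F\in\{\mathcal V,\mathcal E\}$. We write $N_{\mathcal F}(L_-,L_+,\varepsilon)$ for the least $N$ such that
$$\|\hat x_n-\xi^*\|\le\varepsilon\|\bar u-\xi^*\|$$
for all $n\ge N$, all starting points and all problems in $\mathcal F(\kappa,L)$ with $L_-\le L\le L_+$. If there is no such $N$, its value is $\infty$.

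We use the standard optimality condition for the subproblem.

**Lemma 2.3.** [7, Lemma 2.1] *If $x=\operatorname{prox}_\lambda(v;w)$, then*
$$\langle x-w,x-y\rangle\le\lambda\big(f(v,y)-f(v,x)\big),\quad\forall y\in C.$$

## 3. Main Results

We begin with the lower bounds.

**Theorem 3.1.** *Let $\kappa>1$, $\rho=\rho(\theta_\kappa)$ and $R=L_+/L_->1$. For every preassigned method and every $n$, there is a linear problem on $\mathbb R^2$, in some $\mathcal V(\kappa,L)$ with $L_-\le L\le L_+$, on which*
$$\|\hat x_n-\xi^*\|\ge\Big(\frac{R^\rho-1}{R^\rho+1}\Big)^n\|\bar u-\xi^*\|.$$
*Consequently $N_{\mathcal V}(L_-,L_+,\varepsilon)\ge\frac12(R^\rho-1)\log(1/\varepsilon)$.*

*Proof.* Take $C=\mathbb R^2=\mathbb C$ and $f_z(u,v)=\langle zu,v-u\rangle$, where $z\in\mathbb C\setminus\{0\}$. Then
$$f_z(u,v)+f_z(v,u)=-(\operatorname{Re}z)|u-v|^2,$$
so $f_z\in\mathcal V(\kappa,|z|)$ whenever $|\arg z|\le\theta_\kappa$. Since $\operatorname{prox}_\lambda(y;w)=w-\lambda zy$, induction gives $\hat x_n=p(z)\bar u$. Here $p$ is a polynomial of degree at most $n$ that depends only on the method, and $p(0)=1$.

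For $\operatorname{Re}\omega\ge0$ define
$$z(\omega)=L_-\frac{1-R\,\omega^{1/\rho}}{1-\omega^{1/\rho}},\qquad H(\omega)=p(z(\omega))\Big(\frac{1-\omega}{1+\omega}\Big)^n.$$
We have $|\arg\omega^{1/\rho}|\le\pi-\theta_\kappa$. Hence the only pole of $z(\omega)$ is a simple one at $\omega=1$, and $z(\omega)\to L_+$ at infinity. Thus $H$ is bounded and analytic in the right half-plane and continuous up to its boundary.

For real $t$,
$$z(it)=L_-\frac{1+Rv}{1+v},\qquad v=|t|^{1/\rho}e^{\mp i\theta_\kappa}.$$
Since $\operatorname{Re}v\ge0$, we have $|1+v|\le|1+Rv|\le R|1+v|$. The arguments of $1+v$ and $1+Rv$ both lie between $0$ and $\mp\theta_\kappa$. Therefore $L_-\le|z(it)|\le L_+$ and $|\arg z(it)|\le\theta_\kappa$.

Let $\nu$ be the Poisson probability measure of the half-plane at the point $R^{-\rho}$. As $z(R^{-\rho})=0$, Poisson's formula gives
$$\int_{\mathbb R}|p(z(it))|\,d\nu(t)=\int_{\mathbb R}|H(it)|\,d\nu(t)\ge|H(R^{-\rho})|=\Big(\frac{R^\rho-1}{R^\rho+1}\Big)^n.\tag{3.1}$$
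This proves the first claim. The second follows from $\log\frac{x+1}{x-1}\le\frac2{x-1}$ for $x>1$. ■

**Proposition 3.2.** *Let $\alpha_n\in[0,1]$ and let (1.4) hold. For every $\kappa>1$, the method (1.3), with either of its sequences as output, satisfies*
$$\int_1^\infty N_{\mathcal V}(1,L,\tfrac12)\,\frac{dL}{L^2}=\infty.$$
*In particular, $N_{\mathcal V}(1,L,\frac12)$ is not $O(L/\log^2L)$.*

*Proof.* Take $f(u,v)=Lu(v-u)$ on $\mathbb R$ and $u_{-1}=u_0=v_0=1$. Suppose that $\lambda_kL\ge4$ and $|v_k|\ge|u_k|\ge|u_{k-1}|\ge1$. The extrapolated point has modulus at most $3|v_k|$. Hence $u_{k+1}$ has the sign of $-v_k$, and $|u_{k+1}|\ge|v_k|$. Then $v_{k+1}=u_{k+1}-\lambda_{k+1}Lv_k$ satisfies $|v_{k+1}|\ge|u_{k+1}|$.

Since the stepsizes are non-increasing, induction yields
$$N_{\mathcal V}(1,L,\tfrac12)\ge\#\{k\ge0:\lambda_kL\ge4\}.\tag{3.2}$$
The integral of the right side against $L^{-2}dL$ over $[1,\infty)$ is $\sum_k\min\{1,\lambda_k/4\}=\infty$. ■

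The following method attains the bound of Theorem 3.1.

---

**Algorithm 1** (Proximal method with long-memory inertia)

**Initialization:** Choose $\theta\in(0,\pi/2)$, $b\in(0,\frac12]$, $0<L_-\le L_+$ and $\bar u\in C$. Put
$$R=\frac{L_+}{L_-},\qquad\sigma=1-\frac{2\theta}\pi,\qquad a=\frac b2R^{-\rho(\theta)},\qquad\mu=\frac{b\sin\theta}{60L_+}.$$
Define weights $\alpha_j$ by
$$G(\zeta):=\Big(\frac{1+a-\zeta}{1+b-\zeta}\Big)^{\sigma}=G(0)\Big(1-\sum_{j\ge1}\alpha_j\zeta^j\Big),\qquad|\zeta|<1+a.$$
Set $\lambda=\mu/G(0)$ and $u_0=\operatorname{prox}_\lambda(\bar u;\bar u)$.

**Iterative Steps:** For $n\ge0$:

**Step 1.** Form $\displaystyle\xi_n=u_n+\sum_{j=1}^n\alpha_j(u_{n+1-j}-u_{n-j})$.

**Step 2.** Compute $u_{n+1}=\operatorname{prox}_\lambda(u_n;\xi_n)$.

---

Note that $\rho(\theta)=1/(1+\sigma)$, $\mu\le\lambda$ and $\lambda L_+\le1/4$. The analysis needs three lemmas.

**Lemma 3.3.** *Let Assumption 2.1 hold with $\xi^*=0$, and let $x=\operatorname{prox}_\lambda(v;w)$ and $d=x-v$. Then*
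$$\langle x-w,d\rangle\le-\lambda f(v,x),\qquad\langle x-w,x\rangle\le\lambda\big(f(x,0)+L\|x\|\|d\|+L\|d\|^2\big).$$

*Proof.* The first inequality is Lemma 2.3 with $y=v$. For the second, take $y=(1-t)x$ with $0<t\le1$. By (P3) and convexity,
$$f(v,y)-f(v,x)\le tf(x,0)+\tfrac L2\big(\|d\|^2+t^2\|x\|^2\big).$$
Insert this in Lemma 2.3 and divide by $t$. The infimum of $\|d\|^2/t+t\|x\|^2$ over $(0,1]$ is at most $2\|d\|\max\{\|x\|,\|d\|\}$. ■

With $\xi^*=0$, we call $\ell>0$ a *circulation constant* of $f$ if there is a function $\Phi:C\to\mathbb R$ such that, for all $x,y\in C$,
$$\tfrac\gamma2\|x\|^2\le\Phi(x)\le-f(x,0)+6L\|x\|^2,\tag{3.3}$$
$$\Phi(y)-\Phi(x)\le f(x,y)+\ell\|y\|\|y-x\|+6L\|y-x\|^2.\tag{3.4}$$

**Lemma 3.4.** (i) *Every problem in $\mathcal V(\kappa,L)$ has the circulation constant $\sqrt{L^2-\gamma^2}=\gamma\tan\theta_\kappa$.*

(ii) *Every problem in $\mathcal E(\kappa,L)$ has the circulation constant $6L$.*

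*Proof.* (i) Put $\ell=\sqrt{L^2-\gamma^2}$ and
$$\Phi(x)=g(x)-g(0)+\int_0^1\langle F(tx),x\rangle\,dt.$$
For $0<t\le1$, inequality (2.1) at $tx$ and the convexity of $g$ give
$$\langle F(tx),x\rangle+g(x)-g(0)\ge\gamma t\|x\|^2.$$
Integration gives the left half of (3.3). The Lipschitz property gives $\Phi(x)+f(x,0)\le\frac L2\|x\|^2$, and hence the right half. It also gives
$$\Phi(y)-\Phi(x)\le f(x,y)+\tfrac L2\|y-x\|^2+\Big|\oint_{\partial\Delta}\langle F(u),du\rangle\Big|,\tag{3.5}$$
where $\Delta$ is the triangle with vertices $0,x,y$. If $\Delta$ is degenerate, the integral vanishes.

Otherwise, restrict $F$ to $\Delta$ and project its values onto the plane of $\Delta$. By Rademacher's theorem, this planar field has a derivative $J$ with $\|J\|\le L$ at almost every interior point $u$. We find a direction in which $J$ is strongly positive, as in the first-order criteria of [18].

On a small circle of radius $r$ about $u$ in this plane, the convex function $f(u,\cdot)$ is continuous. It is nonpositive in the direction of $0$, and it is nonnegative at one of any two antipodal points. So it vanishes at some point $v_r$ of the circle. By (P2),
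$$\langle F(v_r)-F(u),v_r-u\rangle=-f(u,v_r)-f(v_r,u)\ge\gamma r^2.$$
Letting $r\to0$ along a subsequence gives a unit vector $e$ with $\langle Je,e\rangle\ge\gamma$.

Let $e'$ be a unit vector of the plane orthogonal to $e$. From $\|Je\|\le L$ and $\|J^{T}e\|\le L$ we get
$$|\langle Je,e'\rangle|\le\ell,\qquad|\langle Je',e\rangle|\le\ell.$$
Thus the curl has modulus at most $2\ell$ almost everywhere. By Green's theorem for Lipschitz fields, the last term of (3.5) is at most $2\ell\operatorname{area}(\Delta)\le\ell\|y\|\|y-x\|$. This proves (3.4).

(ii) For a chain $x_0,\dots,x_m$ in $C$, put $d_k=x_k-x_{k-1}$ and call $\Lambda=\sum\|d_k\|$ its length. We first prove an estimate of Young's type [19]:
$$f(x_0,x_m)\le\sum_{k=1}^mf(x_{k-1},x_k)+2L\Lambda^2.$$
This is clear for $m\le1$. For $m\ge2$, choose an edge such that the subchains before and after it each have length at most $\Lambda/2$. By induction, they contribute errors totalling at most $L\Lambda^2$. Two applications of (P3) join the three pieces at a further cost of at most $L\Lambda^2$.

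One more application of (P3) gives
$$f(x_0,0)-f(x_m,0)\le\sum_{k=1}^mf(x_{k-1},x_k)+\tfrac52L\Lambda^2+\tfrac L2\|x_m\|^2.\tag{3.6}$$
Let $E(x,y)$ be the right side of (3.4) with $\ell=6L$. We claim that
$$f(x_0,0)-f(x_m,0)\le\sum_{k=1}^mE(x_{k-1},x_k)+6L\|x_0\|^2.\tag{3.7}$$
We again use induction, the case $m=0$ being clear. Put $r=\|x_m\|/2$. If the chain has length less than $r$, then $\|x_0\|\ge r$, and (3.6) implies (3.7).

Otherwise, let $i<m$ be the largest index for which the subchain $x_i,\dots,x_m$ has length $\Lambda'\ge r$. Then $\|x_k\|\ge r$ for $k>i$, and $\|d_{i+1}\|\ge\Lambda'-r$. Hence
$$6L\sum_{k>i}\big(\|x_k\|\|d_k\|+\|d_k\|^2\big)\ge6L\big(r\Lambda'+(\Lambda'-r)^2\big)\ge\tfrac92L\Lambda'^2\ge\tfrac52L\Lambda'^2+\tfrac L2\|x_m\|^2.$$
Apply (3.6) to this subchain and the induction hypothesis to $x_0,\dots,x_i$. Their sum gives (3.7).

Now define $\Phi(y)$ as the infimum of
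$$-f(x_0,0)+6L\|x_0\|^2+\sum_{k=1}^mE(x_{k-1},x_k)$$
over all chains ending at $y$. By (3.7) and (2.1), $\Phi(y)\ge\gamma\|y\|^2$. The chain with $m=0$ gives the right half of (3.3), and appending an edge gives (3.4). ■

**Lemma 3.5.** *Let $G$ be as in Algorithm 1, let $0<h\le a/2$, and put $\tau=\sqrt{1+h}$. For $|\zeta|=\tau$ write*
$$s=|1-\zeta|,\qquad A(s)=\operatorname{Re}G(\zeta),\qquad T(s)=\frac{|\operatorname{Im}G(\zeta)|}{\operatorname{Re}G(\zeta)},\qquad w(s)=\sqrt{\frac{s^2+a^2}{s^2+b^2}}.$$
*Then, for $\tau-1\le s\le\tau+1$:*

(i) *$A$ is continuous and non-decreasing, and $\frac12\sin\theta\,w(s)^\sigma\le A(s)\le|G(\zeta)|\le2w(s)^\sigma$;*

(ii) *$T(s)\le\min\{\cot\theta,\,2s/a\}$, and for $s\le b$,*
$$1-T(s)\tan\theta\ge\frac1{8\pi}\Big(\min\Big\{1,\frac as\Big\}+\frac sb\Big).$$

*Proof.* The value of $s$ determines $\zeta$ up to conjugation, so $A$ and $T$ depend only on $s$. Put $D=1-\zeta$ and $W=(a+D)/(b+D)$, so that $G=W^\sigma$ and $\operatorname{Re}D=(s^2-h)/2$. For $t\in\{a,b\}$,
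$$\tfrac12(s^2+t^2)\le|t+D|^2=(1+t)s^2+t(t-h)\le2(s^2+t^2).$$
Moreover,
$$\operatorname{Re}\big[(a+D)(b+\bar D)\big]\ge\tfrac12ab+s^2,\qquad\big|\operatorname{Im}\big[(a+D)(b+\bar D)\big]\big|\le bs.$$
Hence $w/2\le|W|\le2w$. The angle $\varphi=|\arg W|$ satisfies $\varphi<\pi/2$ and $\tan\varphi\le2s/a$. For $s\le b$ it also satisfies
$$\cos\varphi\ge\frac{ab+s^2}{8b\max\{s,a\}}\ge\frac1{16}\Big(\min\Big\{1,\frac as\Big\}+\frac sb\Big).$$

The bounds in (i) follow from $\cos(\sigma\pi/2)=\sin\theta$. For (ii), we have $T=\tan(\sigma\varphi)\le\tan\varphi$. The convexity of the tangent gives $T\le\frac{2\varphi}\pi\cot\theta$, and $1-\frac{2\varphi}\pi\ge\frac2\pi\cos\varphi$. This proves (ii).

It remains to prove monotonicity. We use
$$W^\sigma=\frac{\sin\pi\sigma}\pi\int_0^\infty\frac W{W+t}\,t^{\sigma-1}dt.$$
For each $t>0$, the function $W/(W+t)$ is a real Möbius function of $\zeta$ with no pole on $|\zeta|=\tau$. It maps the upper half of this circle injectively onto a half-circle with a real diameter, so its real part is monotone in $s$. It is increasing because $0<W|_{\zeta=\tau}<W|_{\zeta=-\tau}$. ■

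**Theorem 3.6.** *Let $\kappa>1$ and $0<\theta\le\arctan6\kappa$. There is $b\in(0,\frac12]$, depending only on $\kappa$ and $\theta$, such that Algorithm 1 satisfies*
$$\|u_n-\xi^*\|\le K\Big(\frac{L_+}L\Big)^4\exp\Big(-c\,n\,R^{-\rho(\theta)}\min\Big\{1,\frac L{L_-}\Big\}\Big)\|\bar u-\xi^*\|,\quad\forall n\ge0,\tag{3.8}$$
*with constants $K\geq1$ and $c\in(0,1]$, in each of the following cases.*

(a) *The problem lies in $\mathcal E(\kappa,L)$, has the circulation constant $\gamma\tan\theta$, and $L\le L_+$. Here $c$ and $K$ depend only on $\kappa$ and $\theta$.*

(b) *The problem lies in $\mathcal E(\kappa',L)$ for an arbitrary $\kappa'>1$, and $L\le cL_-$. Here $c$ and $K$ depend only on $\kappa$, $\theta$ and $\kappa'$.*

*Proof.* Take $\ell=\gamma\tan\theta$ in case (a) and $\ell=6L$ in case (b). In both cases $\ell\le6L$, and there is $\Phi$ satisfying (3.3) and (3.4). Put $\chi=\gamma/\ell$. The numbered constants $c_i,K_i>0$ below depend only on $\theta$, $L/\gamma$ and $\chi$. In particular, they do not depend on $b$.

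*Step 1: the frequency associated with the problem.* Put
$$q=\mu\ell\Big(\frac ba\Big)^\sigma=a\,\frac{2^{1+\sigma}\ell\sin\theta}{60L_-},\qquad s_*=\min\{a,q/3\},\qquad h=\beta s_*.\tag{3.9}$$
The number $0<\beta\le\min\{\frac12,\frac1\chi\}$ will be chosen in Step 4. Apply Lemma 3.5 with this $h$, noting that $\tau-1\le s_*$.

Since $w(s_*)\le\sqrt2\,a/b$, we have $s_*A(s_*)\le\mu\ell$. Since $w(b/2)\ge1/\sqrt5$, we have $\frac b2A(\frac b2)\ge\frac{b\sin\theta}{10}\ge\mu\ell$. Hence there is $s_0\in[s_*,b/2]$ with
$$s_0A(s_0)=\mu\ell.$$
The bounds $a/b\le w\le1$ give
$$\mu\ell/2\le s_0\le2q/\sin\theta.\tag{3.10}$$
Set $\eta=\chi/s_0$ and $\delta=s_0+h/s_0$. Then $\eta h\le1$ and $\delta\le1$.

*Step 2: a summed inequality.* Apply Lemma 3.3 to the initial step and use $\lambda L\le1/4$. This gives
$$\tfrac38\|u_0\|^2-\lambda f(u_0,0)\le\tfrac12\|\bar u\|^2.$$
Therefore
$$\|u_0\|\le2\|\bar u\|,\qquad\mu\Phi(u_0)\le3\|\bar u\|^2.\tag{3.11}$$

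For $k\ge1$ put $d_k=u_k-u_{k-1}$ and
$$e_k=G(0)\Big(d_k-\sum_{j=1}^{k-1}\alpha_jd_{k-j}\Big),\tag{3.12}$$
so that $e_k=G(0)(u_k-\xi_{k-1})$. The numbers
$$\psi_k=\Phi(u_k)-\tfrac\gamma2\|u_k\|^2,\qquad r_k=-f(u_k,0)-\gamma\|u_k\|^2$$
are nonnegative and satisfy $\psi_k\le r_k+7L\|u_k\|^2$. Lemma 3.3, inequality (3.4) and the identity $2\langle u_k,d_k\rangle=\|u_k\|^2-\|u_{k-1}\|^2+\|d_k\|^2$ give
$$\begin{aligned}\langle e_k+\mu\gamma u_k,u_k\rangle&\le\mu\big(-r_k+L\|u_k\|\|d_k\|+L\|d_k\|^2\big),\\ \langle e_k+\mu\gamma u_k,d_k\rangle&\le\mu\big(\psi_{k-1}-\psi_k+\ell\|u_k\|\|d_k\|+7L\|d_k\|^2\big).\end{aligned}$$

Add $\eta$ times the second inequality to the first, multiply by $\tau^{2k}$, and sum over $1\le k\le n$. The potential terms are controlled by
$$\sum_{k=1}^n\tau^{2k}(\psi_{k-1}-\psi_k)\le\tau^2\psi_0+h\sum_{k=1}^n\tau^{2k}\psi_k,\qquad\eta h\psi_k-r_k\le7\eta hL\|u_k\|^2.$$
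Put $Q_k=\|u_k\|^2+s_0^{-2}\|d_k\|^2$. Since $\|u_k\|\|d_k\|\le s_0Q_k/2$ and $\eta\ell s_0=\gamma$, the remaining terms satisfy
$$(\eta\ell+L)\|u_k\|\|d_k\|+(1+7\eta)L\|d_k\|^2+7\eta hL\|u_k\|^2\le\gamma\big(\tfrac12+K_1\delta\big)Q_k.$$
We obtain
$$\sum_{k=1}^n\tau^{2k}\langle e_k+\mu\gamma u_k,\,u_k+\eta d_k\rangle\le\mu\eta\tau^2\psi_0+\mu\gamma\big(\tfrac12+K_1\delta\big)\sum_{k=1}^n\tau^{2k}Q_k.\tag{3.13}$$

*Step 3: Parseval's identity.* Fix $n\ge1$. For $k>n$, replace the iterates by $u_k=\frac\eta{1+\eta}u_{k-1}$, and define $d_k$, $Q_k$ and $e_k$ from the new sequence, using (3.12) for $e_k$. Then $u_k+\eta d_k=0$ for $k>n$. Hence (3.13) remains true when both sums run to infinity.

Work in the complexification of $\mathbb H$. The series $U(\zeta)=\sum_{k\ge1}u_k\zeta^k$ converges for $|\zeta|<1+1/\eta$, and $1+1/\eta>\tau$. With $D=1-\zeta$, the generating functions of $(d_k)$ and $(e_k)$ are $DU-\zeta u_0$ and $G\,(DU-\zeta u_0)$.

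Put $X^2=\sum_{k\ge1}\tau^{2k}\|u_k\|^2$, and apply Parseval's identity on $|\zeta|=\tau$. We bound the terms containing $u_0$ by the Cauchy–Schwarz inequality, using (3.11), $|G|\le2$, $|D|\le3$ and $\mu\gamma\le1$. The result is
$$\frac1{2\pi}\int_0^{2\pi}\phi(\tau e^{it})\,\|U(\tau e^{it})\|^2dt\le K_2s_0^{-2}\big(\|\bar u\|X+\|\bar u\|^2\big),\tag{3.14}$$
where, with $s=|D|$ and $y=s/s_0$,
$$\phi=\operatorname{Re}\big[(GD+\mu\gamma)(1+\eta\bar D)\big]-\mu\gamma\big(\tfrac12+K_1\delta\big)(1+y^2).$$

*Step 4: positivity of $\phi$.* Put $m=A(s)/A(s_0)$, so that $A(s)=\mu\gamma m/(\chi s_0)$. The function $w$ is non-decreasing and $w(s)/s$ is non-increasing. Lemma 3.5(i) therefore gives
$$(m-1)(y-1)\ge0,\qquad\frac{\sin\theta}4\min\{1,y\}\le m\le\frac4{\sin\theta}\max\{1,y\}.\tag{3.15}$$
Also $\operatorname{Re}D\ge-h/2$ and $\operatorname{Re}(GD)\ge-A(s)\big(h/2+sT(s)\big)$. Expanding $\phi$, we get
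$$\frac\phi{\mu\gamma}\ge\Gamma-K_3\delta(1+y^2),\qquad\Gamma:=my\Big(y-\frac{T(s)}\chi\Big)+\frac{1-y^2}2.\tag{3.16}$$

*Case (a).* Here $\chi=\cot\theta$, and
$$\Gamma=(m-1)y(y-1)+\tfrac12(y-1)^2+my\big(1-T(s)\tan\theta\big).$$
All three terms are nonnegative, by (3.15) and Lemma 3.5(ii). Put
$$M=\min\{1,a/s_0\}+s_0/b,$$
so that $s_0\le M\le3/2$.

If $y\notin[\frac12,2]$, the second term is at least $(1+y^2)/10$. If $y\in[\frac12,2]$, then $s\le b$, and Lemma 3.5(ii) shows that the third term is at least $myM/(16\pi)$. By (3.15), in either event
$$\Gamma\ge c_1M(1+y^2).$$
Now fix
$$b=\min\Big\{\frac12,\ \tan\theta,\ \frac{c_1}{2K_3}\Big\},$$
and take $\beta=b$. Since $s_*\le\min\{a,s_0\}$, we have $\delta\le bM$. By (3.16), $\phi\ge\frac12c_1\mu\gamma s_0$.

*Case (b).* Keep the value of $b$ just chosen. By (3.9) and (3.10), $s_0\le aL/L_-$. If $L/L_-\le\chi/8$, then $T(s)\le2s/a\le\chi y/4$. Using (3.15) separately for $y\ge1$ and $y\le1$, we find
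$$\Gamma\ge\tfrac34my^2+\tfrac12(1-y^2)\ge c_2(1+y^2).$$
Furthermore $\delta\le L/L_-+\beta$. Take $\beta$ and the upper bound on $L/L_-$ so small that $K_3\delta\le c_2/2$. Then $\phi\ge\frac12c_2\mu\gamma$.

*Step 5: conclusion.* In both cases, (3.14) gives
$$c_3\,\mu\gamma s_0^3X^2\le\|\bar u\|X+\|\bar u\|^2.$$
By (3.10), $\mu\gamma s_0^3\ge c_4(\mu L)^4$. Hence $X\le K_4(\mu L)^{-4}\|\bar u\|$, with a constant independent of $n$. Finally,
$$\|u_n\|\le\tau^{-n}X\le e^{-hn/4}X.$$
Inserting the values of $\mu$, $a$ and $h$ gives (3.8). The case $n=0$ follows from (3.11). ■

**Corollary 3.7.** *Let $\kappa>1$, $R=L_+/L_-\ge2$ and $0<\varepsilon\le1/R$. The minimum of $N_{\mathcal V}(L_-,L_+,\varepsilon)$ over all preassigned methods is*
$$\Theta\big(R^{\rho(\theta_\kappa)}\log(1/\varepsilon)\big),$$
*with constants depending only on $\kappa$. Algorithm 1 with $\theta=\theta_\kappa$ attains this order.*

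*Proof.* Combine Theorem 3.1, Lemma 3.4(i) and Theorem 3.6(a). ■

We now return to the setting of [8], where no range for $L$ is given.

---

**Algorithm 2** (Version without a range for $L$)

Fix $\kappa$, $\theta$ and $b$ as in Theorem 3.6. At stage $j=1,2,\dots$, run Algorithm 1 from the original point $\bar u$, with $L_-=j$ and $L_+=2^j$, for $\lceil j^22^{\rho(\theta)j}\rceil$ iterations. At any time, the output is the last iterate of the last completed stage, or $\bar u$ if no stage is complete.

---

**Theorem 3.8.** *Let $\kappa>1$, and let $(\mathcal F,\theta)$ be either $(\mathcal V,\theta_\kappa)$ or $(\mathcal E,\arctan6\kappa)$. Then Algorithm 2 is a preassigned method with the following properties.*

(i) *Its output converges strongly to $\xi^*$ on every problem satisfying Assumption 2.1, whatever its constants.*

(ii) *For $L\ge1$ and $0<\varepsilon<1$,*
$$N_{\mathcal F}(1,L,\varepsilon)\le K_\kappa L^{\rho(\theta)}\log^2(2L)+K_{\kappa,\varepsilon}.$$

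*Consequently, let $r_{\mathcal F}(\kappa)$ be the infimum of those $r$ for which some preassigned method has $N_{\mathcal F}(1,L,\frac12)=O(L^r)$ as $L\to\infty$. Then*
$$r_{\mathcal V}(\kappa)=\frac{\pi}{2(\pi-\arccos(1/\kappa))}\ \le\ r_{\mathcal E}(\kappa)\ \le\ \frac{\pi}{2(\pi-\arctan6\kappa)}\ <\ 1.$$

*Proof.* All parameters depend only on $\kappa$ and $\theta$, so the method is preassigned. Consider a problem with constant $L'$. Since $\rho(\theta)>1/2$, whenever (3.8) applies at stage $j$, the relative error at the end of that stage is at most
$$K(2^j/L')^4\exp\big(-c\,j^{3/2}\min\{1,L'\}\big).\tag{3.17}$$

Any problem satisfying Assumption 2.1 lies in some $\mathcal E(\kappa',L')$. Since $L_-=j\to\infty$, Theorem 3.6(b) applies to it at all large stages. The bound (3.17) tends to zero, which proves (i).

Now let the problem lie in $\mathcal F(\kappa,L')$ with $1\le L'\le L$. By Lemma 3.4, Theorem 3.6(a) applies whenever $2^j\ge L$. Moreover, (3.17) is at most $\varepsilon$ for all $j$ beyond an index depending only on $\kappa$ and $\varepsilon$. The first $j$ stages use $O(j^22^{\rho(\theta)j})$ subproblems, which proves (ii).

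The last assertion follows from (ii), Theorem 3.1 and the inclusion $\mathcal V\subset\mathcal E$. ■

As $\kappa\to\infty$, the two bounds on $r_{\mathcal E}(\kappa)$ are $1-\frac{2+o(1)}{\pi\kappa}$ and $1-\frac{1+o(1)}{3\pi\kappa}$. We do not know whether $r_{\mathcal E}=r_{\mathcal V}$.

## 4. Examples

**Example 4.1** (The Nash–Cournot test problem). The bifunction used in [8, Section 4] is
$$f(u,v)=\langle Pu+Qv+q,v-u\rangle,$$
with $Q$ symmetric positive semidefinite. It has the form (1.2), with $F(u)=(P-Q)u+q$ and $g(u)=\langle Qu,u\rangle$. If $P-Q$ is symmetric positive definite, we may take $L$ and $\gamma$ to be its largest and smallest eigenvalues. A change in the unit of money rescales $L$ and $\gamma$ together, which is the situation studied above.

The hard problem in Proposition 3.2 is the unconstrained scalar case $P=L$, $Q=0$, $q=0$. By (3.2), halving the error with (1.3) and the first two stepsize families of [8] costs at least:

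- $(L/4)^{1/p}-2$ subproblems for $\lambda_n=(n+2)^{-p}$ with $0<p\le1$;
- $\exp\big((L/4)^{1/p}\big)-3$ subproblems for $\lambda_n=\log^{-p}(n+3)$ with $p>0$.

In comparison, the optimal exponent $r_{\mathcal V}(\kappa)$ is $2/3$ for $\kappa=\sqrt2$ and $3/4$ for $\kappa=2$.

**Example 4.2** (The classical one-step estimate fails). For strongly *monotone* problems of the form (1.2), a plain step $u^+=\operatorname{prox}_\lambda(u;u)$ satisfies the classical estimate
$$\|u^+-\xi^*\|^2\le(1-2\lambda\gamma+\lambda^2L^2)\|u-\xi^*\|^2.$$
This reduces the analysis of such steps to the linear case. The reduction is not available under strong pseudomonotonicity.

Take $C=[0,3]$, $F(u)=4-u$ and $g(u)=6\max\{u-2,0\}$. Then $L=1$, $\xi^*=0$, and $f(u,v)\ge0$ exactly when $u\le v$. Condition (P2) with $\gamma=1$ reads
$$g(v)-g(u)\ge(v-u)(2v-u-4),\qquad u\le v.$$
If the right side is positive, then $u<2<v$, and it is at most $6(v-2)=g(v)-g(u)$. So (P2) holds. For $\lambda=1$ the classical estimate would force $u^+=0$, whereas $\operatorname{prox}_1(3;3)=2$.

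This is why the proof of Theorem 3.6 works with whole trajectories. We do not claim that inertia is necessary for the optimal exponent.

**Example 4.3** (A family solved with common parameters). Let $\nu$ and $z(it)$ be as in the proof of Theorem 3.1. On $C=\mathbb H=L^2(\nu;\mathbb C)$, viewed as a real Hilbert space, let $F$ be multiplication by $z(it)$, let $g=0$, and let $\bar u=1$. This is a family of planar problems, each with condition number at most $\kappa$, solved simultaneously.

Suppose that the scalars in Definition 2.2 are chosen by any rule at all, including a line search or a self-adaptive rule. The output is still $p(z(it))$ for some polynomial $p$ of degree at most $n$ with $p(0)=1$. By (3.1),
$$\|\hat x_n\|\ge\Big(\frac{R^\rho-1}{R^\rho+1}\Big)^n,\qquad\rho=\rho(\theta_\kappa).$$
Algorithm 1 acts on each member of the family separately, so the upper bound of Corollary 3.7 applies. On this problem, adaptive choice of the common parameters cannot improve the order in that corollary.

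## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, The Mathematics Student 63 (1994) 123–145.

[2] G. Mastroeni, On auxiliary principle for equilibrium problems, in: Equilibrium Problems and Variational Models, Springer (2003), 289–298.

[3] S.I. Lyashko, V.V. Semenov, A new two-step proximal algorithm of solving the problem of equilibrium programming, in: Optimization and Its Applications in Control and Data Sciences, Springer (2016), 315–325.

[4] L.D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, Mathematical Notes 28 (1980) 845–848.

[5] P.D. Khanh, P.T. Vuong, Modified projection method for strongly pseudomonotone variational inequalities, Journal of Global Optimization 58 (2014) 341–350.

[6] D.V. Hieu, New extragradient method for a class of equilibrium problems in Hilbert spaces, Applicable Analysis 97 (2018) 811–824.

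[7] D.V. Hieu, New inertial algorithm for a class of equilibrium problems, arXiv:1710.06544.

[8] P. Yordsorn, H. ur Rehman, Modified Popov's extragradient-like method for solving a family of strongly pseudomonotone equilibrium problems in real Hilbert space, Thai Journal of Mathematics 22 (2) (2024) 463–483.

[9] D.V. Thong et al., Convergence rate of an inertial extragradient method for strongly pseudomonotone equilibrium problems in Hilbert spaces, Optimization Online (2020).

[10] J. Yang, X. Li, I. Fatkhullin, N. He, Two sides of one coin: the limits of untuned SGD and the power of adaptive methods, arXiv:2305.12475.

[11] Y. Arjevani, O. Shamir, On the iteration complexity of oblivious first-order optimization algorithms, arXiv:1605.03529.

[12] T.A. Driscoll, K.-C. Toh, L.N. Trefethen, From potential theory to matrix iterations in six steps, SIAM Review 40 (1998) 547–578.

[13] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, Proceedings of AISTATS (2020).

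[14] A. Oustaloup, F. Levron, B. Mathieu, F.M. Nanot, Frequency-band complex noninteger differentiator: characterization and synthesis, IEEE Transactions on Circuits and Systems I 47 (2000) 25–39.

[15] H.W. Bode, Network Analysis and Feedback Amplifier Design, Van Nostrand, New York, 1945.

[16] V.M. Popov, Absolute stability of nonlinear systems of automatic control, Automation and Remote Control 22 (1961) 857–875.

[17] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM Journal on Optimization 26 (2016) 57–95.

[18] S. Karamardian, S. Schaible, J.-P. Crouzeix, Characterizations of generalized monotone maps, Journal of Optimization Theory and Applications 76 (1993) 399–413.

[19] L.C. Young, An inequality of the Hölder type, connected with Stieltjes integration, Acta Mathematica 67 (1936) 251–282.
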